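\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{~$\dashv$\par\medskip}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\K{\mathbf{K}}
\def\KB{\mathbf{KB}}
\def\KDB{\mathbf{KDB}}
\def\KTB{\mathbf{KTB}}
\def\LL{\mathbf{L}}
\def\bg{\mathrm{bg}}
\begin{document}
\title{About the undecidability of the unification type\\ of formulas in simple symmetric modal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unifiable modal formula is unitary when it has a most general unifier, and nullary when it has no minimal complete set of unifiers.
Balbiani and Gencer have found a formula with two parameters that is nullary in $\KB$, $\KDB$ and $\KTB$.
We prove that, in each of these logics, no algorithm tells the nullary formulas from the unitary ones, and no computable function bounds the modal degree needed for a most general unifier.
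Both results hold for parameter-free formulas of degree $3$.
They also hold for formulas of degree $3$ with two parameters that are universal, meaning that no variable occurs under a diamond.
Unifiers being compared on the variables of the formula, the nullary universal formulas form a $\Pi^{0}_{1}$-complete set, although unifiability of universal formulas is decidable.
When a formula is both universal and parameter-free, its type can be computed in exponential time by dismantling a graph.
\end{abstract}

\section{Introduction}

A unifier of a formula in a normal modal logic is a substitution that turns the formula into a theorem.
Substitutions act on variables, and the language may contain other atoms, the parameters, which they leave alone.
One would like to describe all the unifiers of a formula as the instances of a set of pairwise incomparable ones.
A unifiable formula is unitary, finitary or infinitary according to the size of such a set, and nullary when there is none.
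Once a logic is known to have nullary formulas, the next task is to say which ones they are, and to compute the most general unifiers of the others.

In $\K4$, $\mathbf{S}4$ and $\mathbf{GL}$, a finite complete set of unifiers can always be computed~\cite{Ghilardi}.
The same is true in $\K+\Box^{n}\bot$~\cite{Lukashov}.
In $\K$, the formula $x\rightarrow\Box x$ is nullary, as shown by Je\v{r}\'abek~\cite{Jerabek}.
By guarding the box with two parameters, Balbiani and Gencer~\cite{BG19} have obtained a formula of degree $3$ that is nullary in $\KB$, $\KDB$ and $\KTB$; see~\cite{BG20} for the logics in between.
On the side of decision problems, unifiability is undecidable in $\K$ with the universal modality~\cite{WZ} and, by a recent result of Pawlowski~\cite{Pawlowski}, in $\K$ itself.
Nutt~\cite{Nutt} has shown that the unification type of an equational theory cannot be computed when the theory is the input.
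These results do not settle whether the type of a formula can be computed in a fixed symmetric logic.
In $\KB$, $\KDB$ and $\KTB$, unifiability of parameter-free formulas is no obstacle, for it is only NP-complete~\cite[Theorem~48]{Lukashov}.

In this paper, we show that the example of~\cite{BG19} cannot be extended to an effective classification.
Call a formula universal if it is built by $\wedge$, $\vee$ and $\Box$ from variables, negated variables and variable-free formulas.
The formulas of~\cite{Jerabek} and~\cite{BG19} are of this kind.
For each of $\KB$, $\KDB$ and $\KTB$, we prove the following.
\begin{itemize}
\item From a Turing machine one can compute a formula of degree $3$ that is unitary if the machine halts and nullary otherwise.
It can be taken either parameter-free, or universal with two parameters.
In both classes, the degree needed for a most general unifier has no computable bound (Propositions~\ref{pr:main} and~\ref{pr:undecidable}).
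\item For universal formulas, this lower bound is exact: unifiability is decidable and nullariness is $\Pi^{0}_{1}$-complete (Proposition~\ref{pr:universal}).
\item The two restrictions cannot be imposed together: the type of a parameter-free universal formula is computable in exponential time (Proposition~\ref{pr:dismantle}).
\end{itemize}
We compare unifiers on the variables of the formula, whereas~\cite{BG19} compares them on all variables.
The choice can matter in general~\cite{BFG}.
Our first result is proved under both conventions.

As in~\cite{Jerabek,BG19}, we exhibit a chain of unifiers and use the degree of an arbitrary unifier to place it below the chain.
The difficulty is to make the chain stop exactly when a machine halts, while keeping control of all unifiers on all symmetric frames.
To this end, we show that every unifier of our formula determines, at every state of every model, a piece of an orbit of a cellular automaton.
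Lifting unifiers to an unfolded structure goes back to Marra and Spada~\cite{MS}, for \L ukasiewicz logic.
Pairing a nilpotency problem with a firing squad is an idea of Kari~\cite{Kari94}, and labelling cells with a clock and two consecutive letters is an idea of Nakamura~\cite{Nakamura}.
Our deformations of valuations are akin to the homotopies of graph homomorphisms~\cite{Dochtermann} and of block maps~\cite{PS}.
For the standard facts about bounded morphisms and filtrations, see~\cite{BRV}.

\section{Syntax}

We begin by fixing the language.

\paragraph{Formulas}
There are countably infinite sets of {\it variables} and of {\it parameters}, together called {\it atoms}.
Formulas are built from atoms with $\bot$, $\neg$, $\wedge$, $\vee$ and $\Box$, the other connectives being abbreviations.
The {\it degree} $\deg(\varphi)$ is the nesting depth of $\Box$ in $\varphi$.
The {\it universal} formulas are given by
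\begin{itemize}
\item $\varphi,\psi::=x\mid\neg x\mid\theta\mid(\varphi\wedge\psi)\mid(\varphi\vee\psi)\mid\Box\varphi$,
\end{itemize}
where $x$ is a variable and $\theta$ is any formula without variables.
Thus $\theta$ may contain parameters and diamonds.

\paragraph{Substitutions}
A {\it substitution} $\sigma$ sends variables to formulas and moves finitely many of them.
The formula $\sigma(\varphi)$ results from replacing each variable $x$ of $\varphi$ by $\sigma(x)$.

\section{Semantics}

The three logics will be treated together.
For the rest of the paper,
\begin{center}
\fbox{$\LL$ is one of $\KB$, $\KDB$ and $\KTB$.}
\end{center}

\paragraph{Frames and models}
A {\it graph} is a set with a symmetric relation, loops being allowed.
Related points are {\it neighbours}, or {\it adjacent}.
A {\it frame} is a nonempty graph $(W,R)$, which is required to be serial if $\LL=\KDB$ and reflexive if $\LL=\KTB$.
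A {\it model} $M$ is a frame with a valuation of the atoms.
A formula is {\it true in} $M$ if it holds at all states.
The logic $\LL$ consists of the formulas true in all models, and it is decidable.

For a substitution $\sigma$, the model $M^{\sigma}$ is obtained from $M$ by making each variable $x$ hold where $\sigma(x)$ holds in $M$.
Hence $M^{\sigma},s\models\varphi$ iff $M,s\models\sigma(\varphi)$.

\paragraph{Definable maps}
A {\it definable map} into a finite set $E$ is a family of formulas indexed by $E$, exactly one of which holds at each state of each model.
It gives a function from every model to $E$.
For instance, given a formula $\chi$ and $k\in\N$, the minimum of $k$ and the distance to the set of states satisfying $\chi$ is definable; the distance to the empty set is $\infty$.
Since frames are symmetric, the values of this map at neighbours differ by at most $1$.

\paragraph{Products}
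Let $I$ be a nonempty reflexive graph.
The frame $(W,R)\times I$ has the states $(s,i)$ with $s\in W$ and $i\in I$.
Two states $(s,i)$ and $(t,j)$ are neighbours if $sRt$ and $i$ is adjacent to $j$.
In a model on this frame, the {\it layer} $W\times\{i\}$ is regarded as a model on $(W,R)$.

\begin{lemma}\label{le:layers}
Let $M$ be a model on $(W,R)$ and $N$ a model on $(W,R)\times I$.
If the layers of $N$ at distance at most $d$ from $i$ are copies of $M$, then $N,(s,i)$ and $M,s$ satisfy the same formulas of degree at most $d$.
\end{lemma}
\begin{proof}
Such formulas depend only on the submodel of the states at distance at most $d$.
So we may assume that all layers are copies of $M$.
The projection onto $M$ is then a bounded morphism.
\end{proof}

\section{Unification}

We now recall the notions under study.

\paragraph{Unifiers}
A {\it unifier} of $\varphi$ is a substitution $\sigma$ with $\sigma(\varphi)\in\LL$.
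Equivalently, $\varphi$ is true in $M^{\sigma}$ for all models $M$.
Its {\it degree} is the largest degree of $\sigma(x)$ for a variable $x$ of $\varphi$.
Given unifiers $\sigma$ and $\tau$ of $\varphi$, we write
\begin{itemize}
\item $\sigma\simeq\tau$ if $(\sigma(x)\leftrightarrow\tau(x))\in\LL$ for all variables $x$ of $\varphi$,
\item $\sigma\preceq\tau$ if there is a substitution $\upsilon$ such that $(\upsilon(\sigma(x))\leftrightarrow\tau(x))\in\LL$ for all variables $x$ of $\varphi$.
\end{itemize}
In the second case, $\tau$ is an {\it instance} of $\sigma$.
The relation $\preceq$ is a preorder, and it is recursively enumerable because $\LL$ is decidable.
Letting $x$ range over all variables gives the {\it unrestricted} preorder.

\paragraph{Types}
A set of unifiers of $\varphi$ is {\it complete} if every unifier of $\varphi$ is an instance of one of its members, and {\it minimal} if its members are pairwise incomparable.
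A unifiable formula without a minimal complete set is {\it nullary}.
Otherwise, all its minimal complete sets have the same size, and the formula is {\it unitary}, {\it finitary} or {\it infinitary} as this size is $1$, finite and greater than $1$, or infinite.
A unifier that is complete on its own is {\it most general}.

We use two facts that hold in any preorder.
A finite complete set contains a minimal complete one.
Every member $\sigma$ of a minimal complete set is {\it maximal}: for all unifiers $\tau$, if $\tau\preceq\sigma$ then $\sigma\preceq\tau$.

\section{Playing with histories}\label{se:histories}

This section associates a formula and a sequence of unifiers with a cellular automaton.

\paragraph{Rules}
A {\it rule} is a partial function $f$ from $T\times T$ to $T$, where $T$ is finite and nonempty.
It acts on words by
$$f(a_{0}a_{1}\ldots a_{n})=f(a_{0},a_{1})f(a_{1},a_{2})\ldots f(a_{n-1},a_{n}),$$
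the result being defined when all its letters are.
Let $\mu(f)\in\N\cup\{\infty\}$ be the supremum of the $n$ such that $f^{n}$ is defined on some word of length $n+1$.
By taking prefixes, every $n\leq\mu(f)$ has this property.
The rule is {\it mortal} if $\mu(f)$ is finite.
Adding a spreading state for ``undefined'' turns $f$ into a one-way cellular automaton, which is nilpotent iff $f$ is mortal.
The undecidability of nilpotency for such automata therefore reads as follows.

\begin{proposition}[Kari~\cite{Kari92}]\label{pr:kari}
From a Turing machine one can compute a rule that is mortal iff the machine halts on the empty tape.
\end{proposition}

\begin{lemma}\label{le:squad}
There are a finite set $S$, a function $g:S\times S\rightarrow S$ and a letter $\bullet\in S$ with the following property.
For all $m\in\N$, there are $z_{0},\ldots,z_{m}\in S^{\Z}$ such that
\begin{enumerate}
\item $z_{0}$ is constantly $\bullet$, and $\bullet$ does not occur in $z_{1},\ldots,z_{m}$,
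\item $z_{j-1}(i)=g(z_{j}(i),z_{j}(i+1))$ for $1\leq j\leq m$ and $i\in\Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Waksman's solution of the firing squad problem~\cite{Waksman}, the cells of a line of any length $n\geq2$, each reading its two neighbours, all fire for the first time at step $2n-2$.
Take $2n-2\geq m$, cover $\Z$ with copies of the line, and mark the end cells of each copy so that the copies ignore each other.
Drop the marks upon firing.
This is an orbit of a cellular automaton $G:Q^{3}\rightarrow Q$ that does not depend on $n$.

Put $S=Q^{2}$ and $g((a,b),(c,e))=(G(a,b,c),G(b,c,e))$, and let $\bullet$ be the pair of two firing states.
Grouping the cells $2i+t$ and $2i+t+1$ at step $t$ gives an orbit of $g$.
Let $z_{j}$ be its row $j$ steps before the firing.
\end{proof}

Until the end of the proof of Proposition~\ref{pr:main},
\begin{center}
\fbox{$f$ is a rule on $T$, and $p,q$ are either two parameters or two variables.}
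\end{center}
Let $A=T\times(S\setminus\{\bullet\})$ and let $0$ be a new letter.
Define a partial operation $\star$ from $A\times A$ to $A\cup\{0\}$ by
\begin{itemize}
\item $(a,z)\star(a',z')=0$ if $g(z,z')=\bullet$,
\item $(a,z)\star(a',z')=(f(a,a'),g(z,z'))$ if $g(z,z')\neq\bullet$ and $f(a,a')$ is defined.
\end{itemize}
An equation involving $\star$ includes the assertion that its sides are defined.

\paragraph{Histories and labels}
A {\it history} is a possibly empty word $w=w[1]\ldots w[m]$ over $A$.
We put $|w|=m$, and $w[j]=0$ for $j\leq0$.
Two histories are {\it close} if they are equal or one extends the other by one letter.
The {\it label} of $w$ is
$$\ell(w)=(m\bmod5,\ w[m-1],\ w[m]).$$
Its first entry is its {\it clock}.
Let $\Lambda$ be the finite set of all labels.
The label $(0,0,0)$ of the empty history is {\it blank}; no other label ends with $0$.
For labels $\lambda=(i,a,b)$ and $\lambda'=(i',a',b')$,
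\begin{itemize}
\item $\lambda\lhd\lambda'$ means that $i'=i+1$ and $a'=b$,
\item $\lambda$ and $\lambda'$ are {\it close} if $\lambda=\lambda'$, or $\lambda\lhd\lambda'$, or $\lambda'\lhd\lambda$,
\item $(\lambda,\lambda')$ is {\it lawful} if $\lambda$ is blank, or if both of the following hold: $i'=i$ implies $a=b\star b'$, and $i'=i+1$ implies $a=b\star a'$.
\end{itemize}
Close histories have close labels.
Moreover, the histories close to a given one have pairwise distinct labels.

\paragraph{Colours}
Let $\kappa_{i}$, for $i\in\Z/4\Z$, be the four conjunctions of a literal of $p$ and a literal of $q$.
A state has {\it colour} $i$ if it satisfies $\kappa_{i}$.
Its {\it right neighbours} are then its neighbours of colour $i+1$.
It is {\it regular} if the set of colours of its neighbours is exactly $\{i-1,i,i+1\}$.
Regularity is expressed by
$$\rho=\bigvee_{i}(\kappa_{i}\wedge\Diamond\kappa_{i-1}\wedge\Diamond\kappa_{i}\wedge\Diamond\kappa_{i+1}\wedge\neg\Diamond\kappa_{i+2}).$$
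Two states are {\it siblings} if they have the same colour and a common neighbour.

\paragraph{The formula}
Take a new variable $x_{\lambda}$ for each $\lambda\in\Lambda$.
Let $\varphi_{f}$ be the conjunction of the following formulas:
\begin{itemize}
\item[(F0)] $\bigvee_{\lambda}x_{\lambda}$, and $\neg x_{\lambda}\vee\neg x_{\lambda'}$ for $\lambda\neq\lambda'$,
\item[(F1)] $x_{\lambda}\rightarrow\rho\wedge\Box\rho\wedge\Box\Box\rho$, for $\lambda$ not blank,
\item[(F2)] $x_{\lambda}\rightarrow\Box\neg x_{\lambda'}$, when the clocks of $\lambda$ and $\lambda'$ differ by $\pm2$ modulo $5$,
\item[(F3)] $\kappa_{i}\wedge x_{\lambda}\rightarrow\Box\Box(\kappa_{i}\rightarrow\neg x_{\lambda'})$, when $\lambda$ and $\lambda'$ are not close,
\item[(F4)] $\kappa_{i}\wedge x_{\lambda}\rightarrow\Box(\kappa_{i+1}\rightarrow\neg x_{\lambda'})$, when $(\lambda,\lambda')$ is not lawful.
\end{itemize}
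This formula is computable from $f$ and has degree $3$.
If $p,q$ are variables, it is parameter-free.
If they are parameters, it is universal once its implications are written as disjunctions.
When (F0) is true in a model, each state carries exactly one label.

\paragraph{Runs}
A {\it run} on a model assigns to each state $s$ a history $h(s)$, with lengths bounded over the model, so that for all $s$:
\begin{itemize}
\item[(R1)] if $h(s)$ is nonempty, all states at distance at most $2$ from $s$ are regular,
\item[(R2)] if $t$ is a neighbour of $s$, then $|h(s)|$ and $|h(t)|$ differ by at most $1$,
\item[(R3)] if $t$ is a sibling of $s$, then $h(s)$ and $h(t)$ are close,
\item[(R4)] if $t$ is a right neighbour of $s$ and $1\leq j\leq\min(|h(s)|,|h(t)|)$, then $h(s)[j-1]=h(s)[j]\star h(t)[j]$.
\end{itemize}
Its {\it height} is the largest $|h(s)|$.
The model {\it displays} $h$ if each $x_{\lambda}$ holds exactly at the states $s$ with $\ell(h(s))=\lambda$.
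In that case $\varphi_{f}$ is true in the model: (F0) is clear, (R1)--(R3) give (F1)--(F3), and (F4) follows from (R2) and the case $j=|h(s)|$ of (R4).

\begin{lemma}\label{le:height}
\begin{enumerate}
\item If $3m\leq\mu(f)$, some model displays a run of height $m$.
\item Every run has height at most $2\mu(f)+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1)$: Take a word $v_{m}$, indexed by $-m,\ldots,2m$, on which $f^{3m}$ is defined.
For $1\leq j\leq m$, let $v_{j}=f^{m-j}(v_{m})$, indexed by $-m,\ldots,m+j$.
Let $z_{0},\ldots,z_{m}$ be as in Lemma~\ref{le:squad}.
On $\Z$, relate the integers that differ by at most $1$, and give $i$ the colour $i\bmod4$.
Let $h(i)$ have length $\max(0,m-|i|)$ and letters $h(i)[j]=(v_{j}(i),z_{j}(i))$.
All states are regular and siblings are equal, so (R1)--(R3) hold.
The definition of $\star$ gives (R4).
Evaluate the $x_{\lambda}$ so as to display $h$.

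$(2)$: Suppose $|h(s_{0})|\geq2n+1$.
By (R1) and (R2), there are $s_{1},\ldots,s_{n}$, each a right neighbour of the previous one, all with histories of length at least $n+1$.
For $1\leq j\leq n+1$, let $v_{j}$ be the word of the first components of $h(s_{0})[j],\ldots,h(s_{j-1})[j]$.
By (R4), $f(v_{j})=v_{j-1}$ for $j\geq2$.
Hence $f^{n}$ is defined on $v_{n+1}$, and $n\leq\mu(f)$.
\end{proof}

A label shows only two letters of a history.
The other letters can be recovered from the labels nearby.

\begin{lemma}\label{le:read}
For all $k\in\N$, there is a definable map $\eta$ into the histories of length at most $k$ that coincides with $h$ on every model displaying a run $h$ of height at most $k$.
In particular, a model displays at most one run.
\end{lemma}
\begin{proof}
In such a model, put $\alpha_{i}(s)=h(s)[\,|h(s)|-i\,]$.
We find, by induction on $i$, formulas that define $\alpha_{i}$ in all such models.
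The label of $s$ gives $\alpha_{0}(s)$ and $\alpha_{1}(s)$.
Let $i\geq1$.
If $\alpha_{i}(s)=0$ then $\alpha_{i+1}(s)=0$.
Otherwise $s$ has a right neighbour, by (R1).
For each right neighbour $t$, the difference $e=|h(t)|-|h(s)|\in\{-1,0,1\}$ can be read on the clocks, and (R4) with $j=|h(s)|-i$ gives
$$\alpha_{i+1}(s)=\alpha_{i}(s)\star\alpha_{i+e}(t).$$
The right-hand side involves $\alpha_{i+1}$ only when $h(t)$ is longer than $h(s)$.
So this equation turns formulas defining $\alpha_{i+1}$ at the states with $|h(s)|\geq n+1$ into formulas defining it at the states with $|h(s)|\geq n$.
There is no state with $|h(s)|\geq k+1$, so downward induction on $n$ defines $\alpha_{i+1}$ everywhere.

Finally, $\alpha_{0}(s),\ldots,\alpha_{k-1}(s)$ determine $h(s)$.
In an arbitrary model, let $\eta(s)$ be the history of length at most $k$ described by our formulas if there is exactly one, and the empty history otherwise.
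\end{proof}

\begin{lemma}\label{le:sigma}
For all $k\in\N$, there is a substitution $\sigma_{k}$, moving only the variables $x_{\lambda}$, such that for all models $M$,
\begin{enumerate}
\item $M^{\sigma_{k}}$ displays a run of height at most $k$,
\item if $M$ displays a run of height at most $k$, then $M^{\sigma_{k}}=M$.
\end{enumerate}
In particular, $\sigma_{k}$ is a unifier of $\varphi_{f}$.
\end{lemma}
\begin{proof}
Take $\eta$ from Lemma~\ref{le:read}.
Call $s$ {\it faulty} if $\eta$ violates one of (R1)--(R4) at $s$.
This is expressed by a formula.
Let $D(s)$ be the distance from $s$ to the set of faulty states, and let $\delta(s)=\min(k,\lfloor D(s)/2\rfloor)$.
The values of $\delta$ at states at distance at most $2$ differ by at most $1$.
Let $h(s)$ be the prefix of $\eta(s)$ of length $\min(|\eta(s)|,\delta(s))$.
The map $h$ is definable, and we let $\sigma_{k}(x_{\lambda})$ express that $\ell(h(s))=\lambda$.

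$(1)$: We check (R1)--(R4) for $h$ at a state $s$.
If $s$ is faulty, then $h(s)$ is empty and its neighbours and siblings have histories of length at most $1$, so the four conditions hold.
If $s$ is not faulty, they hold for $\eta$ at $s$.
Conditions (R1) and (R4) pass to prefixes.
For a neighbour or sibling $t$, both $|\eta|$ and $\delta$ change by at most $1$ from $s$ to $t$, hence so does $|h|$.
This gives (R2).
It also gives (R3), because the histories of $s$ and of a sibling are prefixes of one word.

$(2)$: Here $\eta$ is the displayed run, no state is faulty, and $h=\eta$.
\end{proof}

\section{About the undecidability of nullariness}\label{se:undecidable}

A model in which $\varphi_{f}$ is true need not display a run.
We show that the models produced by unifiers do.
The run is built layer by layer, along a deformation that starts from the empty valuation.
When $p,q$ are variables, the colours may change during the deformation.
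The half-integer layers below serve to prevent this wherever it would matter.

\begin{lemma}\label{le:lift}
Let $\tau$ be a unifier of $\varphi_{f}$ of degree at most $d$.
For all models $M$, the model $M^{\tau}$ displays a run of height at most $2d+1$.
\end{lemma}
\begin{proof}
Let $(W,R)$ be the frame of $M$.
Let $I$ be the union of the sets $\Delta_{n}=\{n,n+\frac{1}{2},n+1\}$ for the integers $0\leq n\leq2d$, two points being adjacent when they belong to a common $\Delta_{n}$.
On $(W,R)\times I$, copy the valuation of $M$ on the layers $i\geq d+1$ and make all atoms false elsewhere.
Let $N$ result from applying $\tau$ to this model.
Then $\varphi_{f}$ is true in $N$.

By Lemma~\ref{le:layers}, on the atoms of $\varphi_{f}$, layer $2d+1$ of $N$ agrees with $M^{\tau}$ and layer $0$ agrees with $M_{0}^{\tau}$, where $M_{0}$ is $(W,R)$ with all atoms false.
In $M_{0}$, all states that have a neighbour are bisimilar.
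They therefore have the same colour in $M_{0}^{\tau}$, and no state of $M_{0}^{\tau}$ is regular.
Since (F1) is true in $M_{0}^{\tau}$, all labels of layer $0$ are blank.

We prove the following for $n=0,\ldots,2d+1$: there is an assignment $h$ of histories of length at most $n$ that satisfies (R2)--(R4) for the colours of layer $n$, and such that $\ell(h(s))$ is the label of $(s,n)$.
This suffices, since for $n=2d+1$ condition (R1) follows from the truth of (F1) in $M^{\tau}$.
For $n=0$, take the empty histories.

Suppose $h$ is given for layer $n\leq2d$.
We construct $h'$ for layer $n+1$, with $h'(s)$ close to $h(s)$ for all $s$.
Write $\lambda(s)$ and $\lambda'(s)$ for the labels of $(s,n)$ and $(s,n+1)$.
Call $s$ {\it active} if one of them is not blank.

\medskip\noindent{\bf Step 1: the colours near an active state do not change.}
Let $s$ be active.
By (F1), $s$ has a neighbour.
Let $u$ be at distance at most $2$ from $s$.
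The states $(u,i)$ with $i\in\Delta_{n}$ are at distance at most $2$ from both $(s,n)$ and $(s,n+1)$, so they are regular in $N$.
Every neighbour of $(u,n+\frac{1}{2})$ is a neighbour of $(u,n)$ and of $(u,n+1)$.
A regular state sees exactly three colours, and these determine its own.
Hence $u$ has the same colour in the three layers of $\Delta_{n}$.

Moreover, $(s,n+\frac{1}{2})$ has a right neighbour $(t,i)$, and $i\in\Delta_{n}$.
Consequently, $t$ is a right neighbour of $s$ in both layers $n$ and $n+1$.

\medskip\noindent{\bf Step 2: definition of $h'$.}
If $\lambda(s)=\lambda'(s)$, put $h'(s)=h(s)$.
Otherwise $s$ is active, and $(s,n)$ and $(s,n+1)$ are siblings by Step~1.
By (F3), there are two cases.
Let $m=|h(s)|$.

\noindent{\bf ---~Case $\lambda(s)\lhd\lambda'(s)$:}
Then $\lambda'(s)=((m+1)\bmod5,h(s)[m],b)$ for some $b$.
This label is not blank, for $h(s)[m]=0$ forces its clock to be $1$.
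So $b\in A$, and we put $h'(s)=h(s)b$.

\noindent{\bf ---~Case $\lambda'(s)\lhd\lambda(s)$:}
Then $\lambda'(s)=((m-1)\bmod5,a,h(s)[m-1])$ for some $a$.
If $m\leq1$, this label ends with $0$, so it is blank and $m=1$.
If $m\geq2$, take $t$ as in Step~1, so that $(t,n)$ is a right neighbour of $(s,n+1)$.
By (R2) and (F2), $|h(t)|$ is $m-1$ or $m$.
In either case, (F4) and then (R4) give
$$a=h(s)[m-1]\star h(t)[m-1]=h(s)[m-2].$$
Let $h'(s)$ be $h(s)$ without its last letter.

In all cases, $\ell(h'(s))=\lambda'(s)$.

\medskip\noindent{\bf Step 3: $h'$ satisfies (R2).}
Let $sRt$.
The difference between one of $|h(s)|,|h'(s)|$ and one of $|h(t)|,|h'(t)|$ lies between $-3$ and $3$.
By (F2), it is congruent to $-1$, $0$ or $1$ modulo $5$.
So all four differences lie between $-1$ and $1$.

\medskip\noindent{\bf Step 4: $h'$ satisfies (R3).}
Let $s,t$ be siblings in layer $n+1$.
If neither is active, $h'(s)$ and $h'(t)$ are empty.
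Otherwise, by Step~1, they are siblings in layer $n$, and $(s,n)$, $(s,n+1)$, $(t,n)$, $(t,n+1)$ are pairwise siblings in $N$.
By (F3), their labels are pairwise close.
Distinct close labels have consecutive clocks, and no three residues modulo $5$ are pairwise consecutive.
So at most two labels occur.

In the sequence $h'(s),h(s),h(t),h'(t)$, consecutive terms are close.
If it contained more than two histories, it would contain three distinct ones, one of them close to the other two, and these would have three distinct labels.
Hence it contains at most two, and $h'(s)$ is close to $h'(t)$.

\medskip\noindent{\bf Step 5: $h'$ satisfies (R4).}
Let $t$ be a right neighbour of $s$ in layer $n+1$, and let $1\leq j\leq\min(|h'(s)|,|h'(t)|)$.
Then $s$ is active, so $t$ is a right neighbour of $s$ in layer $n$ too.
If $j\leq\min(|h(s)|,|h(t)|)$, the equation is inherited from $h$.
Otherwise $j=|h'(s)|$, because $|h'(s)|\leq|h(s)|+1$ and, by Step~3, $|h'(s)|\leq|h(t)|+1$.
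Then $|h'(t)|$ is $j$ or $j+1$, and the equation holds because $(\lambda'(s),\lambda'(t))$ is lawful, by (F4).
\end{proof}

\begin{lemma}\label{le:instances}
Let $\tau$ be a unifier of $\varphi_{f}$ and $k\in\N$.
The following are equivalent:
$(a)$~$\sigma_{k}\preceq\tau$;
$(b)$~every $M^{\tau}$ displays a run of height at most $k$;
$(c)$~$(\tau(\sigma_{k}(x))\leftrightarrow\tau(x))\in\LL$ for all variables $x$.
The same holds if $(a)$ refers to the unrestricted preorder.
\end{lemma}
\begin{proof}
$(a)\Rightarrow(b)$: If $\upsilon$ witnesses $(a)$, then $M^{\tau}$ agrees with $(M^{\upsilon})^{\sigma_{k}}$ on the atoms of $\varphi_{f}$.
Apply Lemma~\ref{le:sigma}(1).

$(b)\Rightarrow(c)$: By Lemma~\ref{le:sigma}(2), $(M^{\tau})^{\sigma_{k}}=M^{\tau}$ for all $M$.

$(c)\Rightarrow(a)$: For either preorder, take $\upsilon=\tau$.
\end{proof}

\begin{proposition}\label{pr:main}
Whether $p,q$ are parameters or variables, and for either preorder,
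\begin{enumerate}
\item if $f$ is mortal, then $\varphi_{f}$ is unitary and each of its most general unifiers has degree at least $(\mu(f)-5)/6$,
\item if $f$ is not mortal, then $\varphi_{f}$ is nullary, and indeed has no maximal unifier.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemmas~\ref{le:lift} and~\ref{le:instances}, every unifier of degree $d$ is an instance of $\sigma_{2d+1}$.
By Lemmas~\ref{le:sigma} and~\ref{le:instances}, $\sigma_{k+1}\preceq\sigma_{k}$ for all $k$.
We also have
$$\mbox{if $3m\leq\mu(f)$ and $\sigma_{k}\preceq\sigma_{m}$, then $m\leq k$.}\eqno(*)$$
Indeed, by Lemma~\ref{le:height}(1), some $M$ displays a run of height $m$.
Then $M^{\sigma_{m}}=M$, so $M$ displays a run of height at most $k$ by Lemma~\ref{le:instances}.
By Lemma~\ref{le:read}, the two runs are equal.

$(1)$: By Lemmas~\ref{le:lift}, \ref{le:height}(2) and~\ref{le:instances}, $\sigma_{2\mu(f)+2}$ is a most general unifier.
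Let $\tau$ be any most general unifier, of degree $d$, and let $m=\lfloor\mu(f)/3\rfloor$.
Then $\sigma_{2d+1}\preceq\tau\preceq\sigma_{m}$.
By $(*)$, $m\leq2d+1$, so $\mu(f)\leq6d+5$.

$(2)$: Let $\tau$ be a unifier and take $k$ with $\sigma_{k}\preceq\tau$.
Then $\sigma_{k+1}\preceq\tau$.
If also $\tau\preceq\sigma_{k+1}$, then $\sigma_{k}\preceq\sigma_{k+1}$, contrary to $(*)$.
So $\tau$ is not maximal.
\end{proof}

\begin{proposition}\label{pr:undecidable}
Let $\mathcal{C}$ be either the class of parameter-free formulas of degree $3$, or the class of universal formulas of degree $3$ with two parameters.
For either preorder,
\begin{enumerate}
\item the nullary formulas of $\mathcal{C}$ form a $\Pi^{0}_{1}$-hard set, the unitary ones form a $\Sigma^{0}_{1}$-hard set, and no decidable set separates them,
\item there is no computable $B:\N\rightarrow\N$ such that each unitary formula of $\mathcal{C}$ of length $n$ has a most general unifier of degree at most $B(n)$.
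\end{enumerate}
\end{proposition}
\begin{proof}
$(1)$: By Propositions~\ref{pr:kari} and~\ref{pr:main}.

$(2)$: Given such a $B$, let $n$ be the length of $\varphi_{f}$.
By Proposition~\ref{pr:main}(1), $f$ is mortal iff $\mu(f)\leq6B(n)+5$.
This can be checked on the words of length $6B(n)+7$, contrary to Proposition~\ref{pr:kari}.
\end{proof}

\section{About universal formulas}\label{se:universal}

We turn to the upper bounds, for which we use the preorder $\preceq$ on the variables of the formula.
Throughout this section,
\begin{center}
\fbox{$\varphi$ is universal, with variables $X$ and parameters $P$, and $d=\max(1,\deg(\varphi))$.}
\end{center}

\paragraph{Backgrounds}
Let $Y$ be a finite set of atoms and $r\in\N$.
The {\it $r$-theory} of a state over $Y$ is the set of formulas over $Y$ of degree at most $r$ that it satisfies.
There are finitely many such theories, each defined by a formula.
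Relate two of them when they occur at neighbouring states of some model, and let an atom hold at the theories that contain it.
The result is a finite model $T_{r}(Y)$ of the required kind, which is computable because $\LL$ is decidable.
By the filtration lemma, each of its states is its own $r$-theory.
Let $C=T_{d}(P)$.
The {\it background} $\bg(s)\in C$ of a state $s$ is its $d$-theory over $P$.

\paragraph{Tiles}
The {\it parts} of $\varphi$ are the formulas met when parsing it as a universal formula, maximal variable-free subformulas being left undecomposed.
A {\it box} is a part $\Box\chi$ that contains a variable.
Consider triples $(b,U,Z)$, where $b\in C$, $U\subseteq X$ and $Z$ is a set of boxes.
Such a triple {\it asserts} $x$ if $x\in U$, asserts $\neg x$ if $x\notin U$, asserts a variable-free part if it belongs to $b$, and asserts a box if it belongs to $Z$.
Conjunctions and disjunctions are asserted according to their truth tables.
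A {\it tile} is a triple that asserts $\varphi$, and $b$ is its background.
Two tiles are adjacent if each asserts $\chi$ whenever the other asserts the box $\Box\chi$.
Let $H$ be the resulting finite graph.

\paragraph{Tilings}
A {\it tiling} $y$ of a model gives each state $s$ a tile with background $\bg(s)$, and gives neighbours adjacent tiles.
If the variables of $X$ are evaluated as $y$ prescribes, then every part asserted by $y(s)$ holds at $s$, by induction on parts.
In particular, $\varphi$ becomes true.
Tilings $y,y'$ of a model are {\it adjacent} if $y(s)$ is adjacent to $y'(t)$ whenever $sRt$.
This relation is reflexive and symmetric.

A {\it uniform tiling} is a definable map $y$ into $H$ that is a tiling of every model.
It yields a unifier $\sigma_{y}$, where $\sigma_{y}(x)$ expresses that $y(s)$ asserts $x$.
Uniform tilings are adjacent if they are adjacent on every model, and distances between them refer to this graph.
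A tiling $\gamma$ of $C$ gives the uniform tiling $s\mapsto\gamma(\bg(s))$, which we also denote by $\gamma$ and call {\it basic}.
The set $\Gamma$ of basic tilings is finite and computable.

\begin{lemma}\label{le:tilings}
\begin{enumerate}
\item For every unifier $\tau$ of $\varphi$, there is a uniform tiling $y$ with $\sigma_{y}\simeq\tau$.
\item If $\sigma_{y}\simeq\sigma_{y'}$, then $y$ and $y'$ are at distance at most $2d$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1)$: On a model $M$, let $y^{*}(s)$ consist of $\bg(s)$ and of the variables of $X$ and the boxes that hold at $s$ in $M^{\tau}$.
It asserts exactly the parts that hold there.
So $y^{*}$ is a uniform tiling, and $\sigma_{y^{*}}\simeq\tau$.

$(2)$: It suffices to show that any $y$ with $\sigma_{y}\simeq\tau$ is at distance at most $d$ from $y^{*}$.
Obtain $y_{i}(s)$ from $y(s)$ by adding the boxes of degree at most $i$ that hold at $s$ in $M^{\tau}$.
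Then $y_{0}=y$ and $y_{d}=y^{*}$.
The tile $y_{i}(s)$ asserts all that $y(s)$ asserts, and all parts of degree at most $i$ that hold at $s$.
Suppose $sRt$ and $y_{i+1}(s)$ asserts the box $\Box\chi$.
Either $y(t)$ asserts $\chi$, or $\chi$ has degree at most $i$ and holds at $t$.
In both cases, $y_{i}(t)$ asserts $\chi$.
Since $y_{i+1}$ asserts all that $y_{i}$ asserts, they are adjacent uniform tilings.
\end{proof}

\begin{lemma}\label{le:finite}
Every uniform tiling is at finite distance from a basic one.
\end{lemma}
\begin{proof}
Let $y$ be defined by formulas of degree at most $r$ over a finite set $Y$, with $r\geq d$ and $Y\supseteq P$.
Let $D=T_{r}(Y)$.
Form a model $N$ from a copy of $C$, numbered $0$, and copies of $D$, numbered $1,\ldots,r+1$.
For a state $u$ of $N$, let $\beta(u)$ be its background within its own copy.
Keep the relation of each copy.
Relate states of consecutive copies of $D$ when their originals are related in $D$.
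Relate a state $u$ of copy $0$ and a state $u'$ of copy $1$ when $\beta(u)$ and $\beta(u')$ are related in $C$.

A formula over $P$ of degree at most $d$ holds at $u$ in $N$ iff it belongs to $\beta(u)$.
This follows by induction on the formula, because $\beta$ sends neighbours to neighbours, and each diamond in $\beta(u)$ has a witness in the copy of $u$.
So $\beta(u)$ is the background of $u$ in $N$.

For a state $s$ of any model, let $e_{0}(s)$ be $\bg(s)$ in copy $0$, and for $i\geq1$ let $e_{i}(s)$ be the $r$-theory of $s$ in copy $i$.
If $sRt$ and $|i-j|\leq1$, then $e_{i}(s)$ and $e_{j}(t)$ are neighbours.
Let $y_{i}(s)$ be the tile that $y$ gives to $e_{i}(s)$ in $N$.
Then $y_{0},\ldots,y_{r+1}$ is a walk of uniform tilings, and $y_{0}$ is basic.
As in Lemma~\ref{le:layers}, $e_{r+1}(s)$ has the same $r$-theory as $s$.
Hence $y_{r+1}=y$.
\end{proof}

\begin{lemma}\label{le:chains}
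From $\gamma\in\Gamma$ and $n\in\N$, one can compute a uniform tiling $w$ such that, writing $\sigma_{\gamma,n}$ for $\sigma_{w}$,
\begin{enumerate}
\item every tiling of a model that is joined to $\gamma$ by a walk of $n$ steps through tilings of that model becomes the value of $w$ after a suitable change in the valuation of the variables,
\item up to $\simeq$, the instances of $\sigma_{\gamma,n}$ are exactly the $\sigma_{y}$ with $y$ at distance at most $n$ from $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E$ be the set of sequences $e=(e_{0},\ldots,e_{n})$ of tiles that have a common background $b$ and satisfy $e_{0}=\gamma(b)$.
Take a new variable $x_{e}$ for each $e\in E$.
If exactly one $e$ with background $\bg(s)$ has $x_{e}$ true at $s$, call it $e(s)$.
Otherwise let $e(s)$ be constantly $\gamma(\bg(s))$.
Call $s$ {\it faulty} if, for some neighbour $t$ and some $i,j$ with $|i-j|\leq1$, the tiles $e(s)_{i}$ and $e(t)_{j}$ are not adjacent.
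Let $\delta(s)$ be the distance from $s$ to the set of faulty states.
For $i\leq n$, put $w_{i}(s)=e(s)_{\min(i,\delta(s))}$.

Let $sRt$ and $|i-j|\leq1$.
If $s$ and $t$ are both faulty, then $w_{i}(s)$ and $w_{j}(t)$ are their tiles under $\gamma$, so they are adjacent.
Otherwise they are adjacent because $\min(i,\delta(s))$ and $\min(j,\delta(t))$ differ by at most $1$.
Thus $w_{0},\ldots,w_{n}$ is a walk of uniform tilings starting at $\gamma$.
Let $w=w_{n}$.

$(1)$: Given a walk $y_{0},\ldots,y_{n}$ from $\gamma$, make $x_{e}$ true at $s$ iff $e=(y_{0}(s),\ldots,y_{n}(s))$.
No state is faulty, so $w$ takes the value $y_{n}$.

$(2)$: If the $y_{i}$ are uniform, the valuation just described is given by a substitution, so $\sigma_{w}\preceq\sigma_{y_{n}}$.
Conversely, applying a substitution to the formulas that define $w_{0},\ldots,w_{n}$ yields another walk of uniform tilings from $\gamma$, because substitutions preserve backgrounds.
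\end{proof}

\begin{proposition}\label{pr:universal}
\begin{enumerate}
\item Unifiability of universal formulas is decidable.
\item A unifiable universal formula has a finite complete set of unifiers if the distance from its uniform tilings to $\Gamma$ is bounded, and is nullary otherwise.
\item The set of nullary universal formulas is $\Pi^{0}_{1}$-complete.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemmas~\ref{le:tilings} and~\ref{le:finite}, $\varphi$ is unifiable iff $\Gamma\neq\emptyset$.
This proves $(1)$.

Suppose $\varphi$ is unifiable.
By Lemmas~\ref{le:tilings}--\ref{le:chains}, the $\sigma_{\gamma,n}$ form a complete set, and $\sigma_{\gamma,n+1}\preceq\sigma_{\gamma,n}$.
We show that the following conditions are equivalent:
\begin{itemize}
\item[$(a)$] $\varphi$ is not nullary,
\item[$(b)$] $\varphi$ has a finite complete set of unifiers,
\item[$(c)$] there is $n$ such that for each $\gamma\in\Gamma$, some $\gamma'\in\Gamma$ satisfies $\sigma_{\gamma',n}\preceq\sigma_{\gamma,n+2d+1}$,
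\item[$(d)$] the distance from the uniform tilings to $\Gamma$ is bounded.
\end{itemize}

$(a)\Rightarrow(b)$: Each member of a minimal complete set is an instance of some $\sigma_{\gamma,n}$ and, being maximal, has it as an instance.
Distinct members are incomparable, so they come from distinct $\gamma$.

$(b)\Rightarrow(c)$: For $n$ large enough, each member of the finite set is an instance of some $\sigma_{\gamma',n}$.
Hence so is every unifier.

$(c)\Rightarrow(d)$: Otherwise, the distances being finite, some $y$ is at distance exactly $n+2d+1$ from $\Gamma$.
By Lemma~\ref{le:chains}(2) and $(c)$, $\sigma_{y}\simeq\sigma_{y'}$ for some $y'$ at distance at most $n$ from $\Gamma$.
By Lemma~\ref{le:tilings}(2), $y$ is at distance at most $n+2d$ from $\Gamma$: a contradiction.

$(d)\Rightarrow(a)$: If $n$ is a bound, $\{\sigma_{\gamma,n}:\gamma\in\Gamma\}$ is finite and complete.

This proves $(2)$.
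Condition $(c)$ is recursively enumerable, so by $(1)$ the set in $(3)$ is $\Pi^{0}_{1}$.
It is $\Pi^{0}_{1}$-hard by Proposition~\ref{pr:undecidable}.
\end{proof}

\paragraph{Without parameters}
Suppose $P=\emptyset$.
All states that have a neighbour then share one background, which has a loop in $C$.
If $\LL=\KB$, the isolated states have a second one.
Let $H^{\circ}$ be the subgraph of $H$ induced by the tiles with the first background; if $\LL=\KTB$, keep only those that have a loop.
A connected component of $H^{\circ}$ is {\it looped} if it contains a loop.

In a finite graph, a vertex $a$ is {\it dominated} by a vertex $a'\neq a$ if every neighbour of $a$ is a neighbour of $a'$.
A {\it fold} deletes such a vertex $a$.
The map that sends $a$ to $a'$ and fixes the other vertices is a homomorphism onto the smaller graph.
A graph without dominated vertices is {\it stiff}.
The second half of the next proof adapts the frozen colourings of trees of Brightwell and Winkler~\cite{BW}.

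\begin{proposition}\label{pr:dismantle}
Let $\varphi$ be universal, parameter-free and unifiable.
Fold each looped component of $H^{\circ}$, in any order, until it is stiff.
\begin{enumerate}
\item If each is reduced to one vertex, then $\varphi$ has a minimal complete set of unifiers with one member for each looped component.
\item Otherwise, $\varphi$ is nullary.
\end{enumerate}
Consequently, the type of $\varphi$ is computable in exponential time.
\end{proposition}
\begin{proof}
Isolated states play no role in the adjacency of tilings.
If $\LL=\KB$, there is a tile with their background, since $\Gamma\neq\emptyset$; fix one.
Each vertex $a$ of $H^{\circ}$ with a loop then gives a basic tiling $\gamma_{a}$ with value $a$ at all non-isolated states.
Conversely, on the non-isolated states every basic tiling is constant, with such a value.
If $y,y'$ are adjacent tilings and $sRt$, then $y(s)$ and $y'(s)$ have the common neighbour $y(t)$ in $H^{\circ}$, so they lie in the same component.
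By Lemma~\ref{le:finite}, a uniform tiling therefore sends all non-isolated states of all models into a single looped component.

$(1)$: Suppose the component $K$ folds to the vertex $a(K)$, which must have a loop.
Composing a uniform tiling with the map of a fold gives an adjacent uniform tiling.
One further step adjusts the isolated states.
So every uniform tiling into $K$ is at distance at most $|H|$ from $\gamma_{a(K)}$.
By Lemmas~\ref{le:tilings}(1) and~\ref{le:chains}(2), the unifiers $\sigma_{\gamma_{a(K)},|H|}$ form a complete set.
By Lemma~\ref{le:tilings}(2), those of distinct components have no common instance, so the set is minimal.

$(2)$: Suppose the looped component $K$ folds to a stiff graph $K_{0}$ with more than one vertex.
Let $\pi:K\rightarrow K_{0}$ be the composite of the folds.
It is a homomorphism that fixes $K_{0}$.
So $K_{0}$ is connected and has a vertex $a_{0}$ with a loop.
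Assume that $\varphi$ is not nullary, and let $n$ bound the distance to $\Gamma$, by Proposition~\ref{pr:universal}.

Consider the tree of all walks $v=(a_{0},\ldots,a_{j})$ from $a_{0}$ in $K_{0}$, with length $j\leq n+1$.
Make each walk a neighbour of its one-step extensions, and of itself if $\LL=\KTB$.
This is a frame without isolated states.
For $1\leq i\leq n+1$, define $y_{i}(v)$ as follows:
\begin{itemize}
\item if $j\leq i$, it is $a_{j}$,
\item if $j>i$ and $\LL=\KTB$, it is $a_{i}$,
\item if $j>i$ and $\LL\neq\KTB$, it is $a_{i}$ or $a_{i-1}$ as $j-i$ is even or odd.
\end{itemize}
For neighbours $v,v'$ and $|i-i'|\leq1$, the tiles $y_{i}(v)$ and $y_{i'}(v')$ occupy consecutive positions on one walk, or possibly the same position when $\LL=\KTB$.
So the $y_{i}$ are tilings, and consecutive ones are adjacent.
All values of $y_{1}$ are neighbours of $a_{0}$, so $y_{1}$ is adjacent to $\gamma_{a_{0}}$.

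By Lemma~\ref{le:chains}(1), the endpoint map $y=y_{n+1}$ is thus the value of a uniform tiling under some valuation.
By the choice of $n$, there is a walk $y=y^{0},y^{1},\ldots,y^{n}$ of tilings of the tree, all into $K$, with $y^{n}$ constant.
We claim that $\pi\circ y^{i}$ agrees with $y$ on the walks of length at most $n+1-i$.
This is clear for $i=0$.
Suppose it holds for some $i<n$, and let $v$ have length at most $n-i$.
On the one-step extensions of $v$, the map $\pi\circ y^{i}$ takes as values all the neighbours of $y(v)$ in $K_{0}$.
The vertex $\pi(y^{i+1}(v))$ is adjacent to all of them, so it equals $y(v)$, because $K_{0}$ is stiff.
This proves the claim.

For $i=n$, the claim says that $y$ is constant on the walks of length at most $1$.
But $a_{0}$ has a neighbour other than itself in $K_{0}$: a contradiction.

Finally, $H$ has exponential size in the length of $\varphi$.
Its construction only requires evaluating the variable-free parts at a reflexive point and at an isolated point.
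Folding takes time polynomial in $|H|$.
\end{proof}

For example, let $G$ be a finite connected reflexive graph.
Let $\psi_{G}$ say that exactly one of the variables $x_{a}$, $a\in G$, holds, and that $\neg x_{a}\vee\Box\neg x_{b}$ for all non-adjacent $a,b$.
The tiles that contain only the boxes they need form a copy of $G$ in $H^{\circ}$, and each other tile of $H^{\circ}$ is dominated by one of them.
So there is one looped component, and it folds onto $G$.
The finite reflexive graphs that fold to one vertex are those on which one cop can catch a robber~\cite{NW}.
Hence $\psi_{G}$ is unitary if the cop wins on $G$, and nullary if the robber does.

\section{Conclusion}

The example of Balbiani and Gencer comes with explicit chains of unifiers, and it is nullary because these chains never become stationary.
We have seen that in $\KB$, $\KDB$ and $\KTB$, every unifiable universal formula has a complete set made of finitely many computable chains.
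What cannot be carried out effectively is the last step, namely deciding whether the chains stop.
For universal formulas, this has exactly the complexity of the halting problem, already with the degree and the number of parameters of the original example.
In particular, no sound and recursively enumerable system of proofs establishes all cases of nullariness.
The lower bound survives the removal of the parameters, provided that variables may occur under diamonds.

Two questions are not settled here.
For arbitrary formulas, the definition places nullariness in $\Sigma^{0}_{4}$, and we have only proved it $\Pi^{0}_{1}$-hard.
Also, our formula puts the parameters under diamonds, in $\rho$, while the formula of~\cite{BG19} does not.
We do not know whether the type is computable for formulas with parameters in which no atom at all occurs under a diamond.

\end{document}
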